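# Sharp Minimax Rates for Matrix Completion with Structured and Sporadic Missingness, without Incoherence or a Singular Value Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

**Objectives:** We determine how accurately a matrix can be recovered from randomly chosen rows and columns whose entries are noisy and sporadically missing.

**Materials and Methods:** We work in the model of Tan et al. (2025), where the observation probabilities form an unknown rank-one matrix. Our estimator denoises the observed blocks by semidefinite programming and joins them by a regression with a matrix-valued ridge.

**Results:** We obtain the minimax risk, up to absolute constants, for every rank, every lower bound on the observation probabilities, and every Schatten norm from Frobenius to spectral. The logarithm in the main theorem of Tan et al. can be removed, and either one of their incoherence and gap assumptions is enough for this. Without both, the Frobenius rate is unchanged, while the spectral rate gains an additive logarithmic term that no estimator can avoid.

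**Discussion:** One estimator attains all the rates without knowing the rank. It also covers full-rank matrices and sub-exponential observations.

**Conclusions:** Recovery of the missing block in spectral norm requires no structure beyond bounded entries.

## 1 Background and Significance

Records merged from several sources tend to have two kinds of gaps. A whole block is absent when some sources never measure some features, and individual entries are lost elsewhere. Cai, Cai and Zhang (2016) treated the first kind through the Schur complement. Tan et al. (2025) treated both, with electronic health records as the application.

In their model, $m_1$ rows and $m_2$ columns of a $p_1\times p_2$ matrix $A$ are sampled. Each entry in them is seen, with noise, with probability at least $\theta_0$. Write $m=m_1\wedge m_2$ and $p=p_1\vee p_2$. Their main theorem states that the Macomss estimator satisfies

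$$
\mathbb E\|\hat A-A\|^2\le C\frac{p_1p_2\log p}{\theta_0m},\qquad \mathbb E\|\hat A-A\|_F^2\le C\frac{p_1p_2\,r\log p}{\theta_0m}. \tag{1}
$$

It requires sub-Gaussian observations, exact rank $r$, incoherence, $\theta_0m\ge Cr\log p$, and the gap $\sigma_r^2(A)\ge Cp_1p_2\log p/(\theta_0m)$. Their lower bound has no logarithm, and they match it only when $\theta_0=1$.

Other work addresses parts of this problem. Without a missing block, logarithm-free bounds appear in Keshavan, Montanari and Oh (2010) and in Liu and Weng (2024). Missing blocks in low-rank models are studied by Bai and Ng (2021), Yan and Wainwright (2024), and Zheng, De and Kunisky (2026). The closest result without a rank assumption is due to Bhattacharjee, Musco and Rutkowski (2026). They approximate a symmetric $n\times n$ matrix with bounded entries to spectral error $\epsilon n$, with constant probability, from $O(\epsilon^{-2}\log n\log(1/\epsilon))$ exactly observed columns. These results do not determine the risk when weak signals, a missing block and sporadic missingness occur together.

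## 2 Objective

Our aim is to find the exact order of the risk in this model, and to establish which of the assumptions behind (1) affect it.

## 3 Materials and Methods

Let $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ be the singular values of $B$, padded with zeros. The Schatten norm $\|B\|_q$ is their $\ell_q$ norm, so $\|B\|_2=\|B\|_F$ and $\|B\|_\infty=\|B\|$. We write $\|B\|_{\max}=\max_{ij}|B_{ij}|$, $B^\dagger$ for the pseudoinverse, and $B_{(k)}$ for a best rank-$k$ approximation. For symmetric $B$, the matrix $B_+$ is obtained by replacing the negative eigenvalues by zero. Vector norms are written $|\cdot|_q$, and $U_i$ is the $i$th row of $U$. The letters $C,c$ denote positive absolute constants.

### 3.1 Matrix Completion with Structured and Sporadic Missing Data

Let $\Omega_1\subseteq[p_1]$ and $\Omega_2\subseteq[p_2]$ be independent uniformly random subsets of sizes $m_1,m_2\ge1$. The *cross* is the set of pairs $(i,j)$ with $i\in\Omega_1$ or $j\in\Omega_2$. The noisy matrix $Y$ has mean $A$, and the mask $M\in\{0,1\}^{p_1\times p_2}$ vanishes off the cross. We observe $\Omega_1$, $\Omega_2$, $M$ and the entries $Y_{ij}$ with $M_{ij}=1$.

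The entries of $Y$ have scale at most $\tau$. On the cross, the observation probabilities come from an unknown rank-one matrix $\Theta$ and are at least $\theta_0$. Part A gives the precise conditions. Two scales appear throughout:

$$
\delta=\tau\sqrt{p_1p_2/m},\qquad \lambda=\tau\sqrt{p_1p_2/(\theta_0m)}.
$$

### 3.2 Algorithm

Steps 1 and 2 are run separately on the three blocks $[p_1]\times\Omega_2$, $\Omega_1\times[p_2]$ and $\Omega_1\times\Omega_2$. Let $n_1\times n_2$ be the size of the current block.

**Step 1 (Reweighting).** Let $M_{i\bullet}$, $M_{\bullet j}$ and $M_{\bullet\bullet}$ be the row, column and total sums of $M$ within the block. Following Tan et al., set

$$
\hat\Theta_{ij}=M_{i\bullet}M_{\bullet j}/M_{\bullet\bullet},\qquad \tilde Y_{ij}=M_{ij}Y_{ij}/\hat\Theta_{ij},\qquad 0/0:=0.
$$

**Step 2 (Denoising).** For $s>0$ define

$$
\Phi_s(N)=\max\Big\{\langle N,UV^\top\rangle:\ \|U\|_F,\|V\|_F\le1,\ \ |U_i|_2\le\frac{2\tau\sqrt{n_2}}{s},\ \ |V_j|_2\le\frac{2\tau\sqrt{n_1}}{s}\ \text{ for all } i,j\Big\},
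$$

where $U$ and $V$ have $n_1+n_2$ columns. This is a norm in $N$ and is nonincreasing in $s$. Find the first $s\in\{\tau,2\tau,4\tau,\ldots\}$ for which some $\hat B$ satisfies

$$
\|\hat B\|_{\max}\le\tau,\qquad \Phi_s(\tilde Y-\hat B)\le s. \tag{2}
$$

Return $\hat B/\sqrt{n_1n_2}$. Call the outputs for the three blocks $\hat K$, $\hat R$ and $\hat W$, respectively.

**Step 3 (Regression).** Compute

$$
\hat D=(\hat R\hat R^\top-4\hat W\hat W^\top)_+,\qquad \hat X=4\hat W^\top(4\hat W\hat W^\top+\hat D)^\dagger\hat R.
$$

**Step 4 (Assembling and Thresholding).** Obtain $\hat A$ from $\sqrt{p_1p_2}\,\hat K\hat X$ by replacing each singular value $\sigma$ by $(\sigma-\eta\lambda)_+$. Here $\eta\ge1$ is an absolute constant fixed in Part B.1.

The norm $\Phi_s$ is the value of a semidefinite program in the Gram matrix of the rows of $U$ and $V$. By duality, (2) is a semidefinite feasibility problem. The search ends at the latest when $s\ge\|\tilde Y\|$, since $\hat B=0$ is then feasible.

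Step 2 rests on the fact that singular vectors of a bounded matrix are flat when their singular values are large, which Bhattacharjee et al. (2024) use for eigenvalue approximation. Step 3 is related to the regularized skeleton decomposition of Chiu and Demanet (2013). Its data-driven ridge $\hat D$ controls all singular values of the residual at once.

## 4 Results

The table gives the order of the squared risk divided by $\tau^2p_1p_2$. Every entry is capped at one.

| Assumptions on the bounded matrix $A$ | Spectral norm | Frobenius norm |
|---|---|---|
| Rank $r$, incoherence and gap (upper bound of Tan et al.) | $\dfrac{\log p}{\theta_0m}$ | $\dfrac{r\log p}{\theta_0m}$ |
| Rank $r$, incoherence or gap, as in Theorem 1(iii) | $\dfrac1{\theta_0m}$ | $\dfrac r{\theta_0m}$ |
| Rank at most $r$ | $\dfrac1{\theta_0m}+\dfrac{\log(e(r\wedge m))}m$ | $\dfrac r{\theta_0m}$ |
| None | $\dfrac1{\theta_0m}+\dfrac{\log(em)}m$ | $1$ |

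Theorem 1 in Part A gives the upper bounds in the last three rows, and Theorem 2 gives matching lower bounds. Both theorems cover all Schatten norms with $2\le q\le\infty$. For bounded rank, the normalized risk tends to zero as soon as $\theta_0m\to\infty$, however large $p$ is.

For approximately low-rank matrices, the same estimator satisfies the oracle inequality

$$
\mathbb E\|\hat A-A\|_F^2\le C\min_{k\ge1}\Big\{\|A-A_{(k)}\|_F^2+\frac{\tau^2p_1p_2\,k}{\theta_0m}\Big\}. \tag{3}
$$

## 5 Discussion

The two terms of the spectral rate have different causes. The first reflects the number of entries seen in a row or column outside the sample. The second arises because the sample can miss a small group of rows entirely. The terms add, so the second is negligible once $1/\theta_0$ exceeds $\log(e(r\wedge m))$.

Several limitations remain. We keep the uniform choice of rows and columns and the rank-one model for $\Theta$. The estimator needs the bound $\tau$, which Tan et al. treat as a constant. It is also more expensive than Macomss, and we make no claim about the risk of Macomss itself. The constants have not been optimized.

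## 6 Conclusion

Under structured and sporadic missingness, the optimal Frobenius rate needs neither incoherence nor a singular value gap, and it has no logarithmic factor. In spectral norm, dropping both assumptions costs exactly one additive logarithmic term, even at full rank.

## A Theoretical Framework

**Condition 1 (Sub-exponential Observations).** The $Y_{ij}$ are independent of each other and of $(\Omega_1,\Omega_2,M)$. They satisfy $\mathbb EY_{ij}=A_{ij}$ and $\mathbb E|Y_{ij}|^k\le k!\,\tau^k$ for all integers $k\ge1$.

In particular $\|A\|_{\max}\le\tau$. Since $k^{k/2}\le k!$, the sub-Gaussian bound of Tan et al. implies this moment bound with the same $\tau$. Poisson counts with bounded means are also covered.

**Condition 2 (Missingness).** Given $(\Omega_1,\Omega_2)$, the $M_{ij}$ on the cross are independent $\mathrm{Bernoulli}(\Theta_{ij})$ variables. The matrix $\Theta$ has rank one, and $\Theta_{ij}\ge\theta_0>0$ on the cross.

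Define the effective rank of $A$ at scale $t$ by

$$
r_{\rm e}(t)=1\vee\sum_i\min\{1,\sigma_i^2(A)/t^2\}.
$$

If $A$ has rank $r\ge1$ and compact singular value decomposition $U\Sigma V^\top$, its coherence is

$$
\rho=r^{-1}\max\{p_1\max_i|U_i|_2^2,\ p_2\max_j|V_j|_2^2\}.
$$

For an integer $r\ge1$ and $q\in[2,\infty]$, put

$$
\ell=q\wedge\log(e(r\wedge m)),\qquad \psi=1\wedge\frac{\theta_0^{-1}+\ell}{m},\qquad f(x)=x\,(r\wedge x^{-1})^{2/q}.
$$

The function $f$ is nondecreasing and $f(x)/x$ is nonincreasing. Hence $f$ is subadditive.

**Theorem 1 (Upper bound).** *Under Conditions 1 and 2, the estimator of Section 3.2 has the following properties for every $q\in[2,\infty]$.*

*(i) For every $A$,*

$$
\mathbb E\|\hat A-A\|_q^2\le C\lambda^2r_{\rm e}(\lambda)^{2/q}+C\delta^2r_{\rm e}(\delta)^{2/q}\{q\wedge\log(e\,r_{\rm e}(\delta))\}.
$$

*In particular, (3) holds.*

*(ii) If $\operatorname{rank}(A)\le r$, then $\mathbb E\|\hat A-A\|_q^2\le C\tau^2p_1p_2f(\psi)$.*

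*(iii) If $\operatorname{rank}(A)=r\ge 1$, and either $m\ge16\rho r\log(er)$ or $\sigma_r^2(A)\ge16\delta^2\log(er)$, then*

$$
\mathbb E\|\hat A-A\|_q^2\le C\frac{\tau^2p_1p_2\,r^{2/q}}{\theta_0m}.
$$

**Theorem 2 (Lower bound).** *Let $p_1\ge2m_1$, $p_2\ge2m_2$ and $q\in[2,\infty]$, and let $\Theta_{ij}=\theta_0$ for all $i,j$. The infima below are over all estimators.*

*(i) For every $r\ge1$, even with noiseless observations $Y=A$,*

$$
\inf_{\check A}\ \sup_{\operatorname{rank}(A)\le r,\ \|A\|_{\max}\le\tau}\mathbb E\|\check A-A\|_q^2\ge c\,\tau^2p_1p_2f(\psi).
$$

*(ii) Let $1\le r\le\theta_0m/2$, and let $Y_{ij}\in\{-\tau,\tau\}$ have mean $A_{ij}$. Over the rank-$r$ matrices with $\|A\|_{\max}\le\tau$ and $\sigma_r^2(A)\ge\tau^2p_1p_2/(8r)$,*

$$
\inf_{\check A}\sup_A\mathbb E\|\check A-A\|_q^2\ge c\,\frac{\tau^2p_1p_2\,r^{2/q}}{\theta_0m}.
$$

**Remark 1.** The gap assumed by Tan et al. implies the one in Theorem 1(iii), so (1) holds for our estimator without $\log p$. The gap in Theorem 2(ii) has the largest possible order, and so stronger signals do not lower this rate. That part extends the lower bound which Tan et al. state for $q\in\{2,\infty\}$.

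**Remark 2.** The value $\theta_0$ enters the algorithm only through the threshold. If $\theta_0m\ge24\log(p_1+p_2)$, which the assumptions of Tan et al. imply, it need not be known. Let $\hat\theta$ be the smallest $\hat\Theta_{ij}$ computed in the first two blocks. Theorem 1 remains true when Step 4 uses $\hat\theta/5$ in place of $\theta_0$, with $\hat A=0$ if $\hat\theta=0$.

**Remark 3.** Take $\tau=\theta_0=1$ and $p_1=p_2=n$. By Theorem 1(ii), $O(\epsilon^{-2}\log(1/\epsilon))$ uniformly sampled rows and columns give expected spectral error $\epsilon n$ for every bounded matrix. This removes the factor $\log n$ from the approximation bound of Bhattacharjee, Musco and Rutkowski (2026), and it allows noise and asymmetry. By Theorem 2(i), the order is optimal for this design when $m_1,m_2\le n/2$.

## B Proofs

The lemmas used here are stated and proved in Part C.

### B.1 Proof of Theorem 1

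Introduce the normalized matrices

$$
T=\frac A{\sqrt{p_1p_2}},\qquad K=\frac{A_{[:,\Omega_2]}}{\sqrt{p_1m_2}},\qquad R=\frac{A_{[\Omega_1,:]}}{\sqrt{m_1p_2}},\qquad W=\frac{A_{[\Omega_1,\Omega_2]}}{\sqrt{m_1m_2}}.
$$

*(Step 1)* We first control the denoised blocks. Each block has both dimensions at least $m$. Apply Lemma 2 to each, conditionally on $(\Omega_1,\Omega_2)$, noting that $d\ge\theta_0m/2$ there. We obtain an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C/(\theta_0m)$ on which

$$
\|\hat K-K\|\vee\|\hat R-R\|\vee\|\hat W-W\|\le\varepsilon:=C_0\tau/\sqrt{\theta_0m}.
$$

Fix $\eta=1\vee16C_0$, so that $16\varepsilon\sqrt{p_1p_2}\le\eta\lambda$.

*(Step 2)* Next we express $T$ through its sampled rows and columns. We use the notation of Lemma 4 with $b^2=2\tau^2/m$ in two cases.

- Given $\Omega_1$, take $B=\binom TR$ and $\Omega=\Omega_2$. The squared column norms are at most $2\tau^2/p_2$, and $B_\Omega=\binom KW$.
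- Given $\Omega_2$, take $B=K^\top$ and $\Omega=\Omega_1$. The squared column norms are at most $\tau^2/p_1$, and $B_\Omega=W^\top$.

Applying Lemma 3 to $(B,B_\Omega)$ with $\kappa=2$ gives

$$
T=KX+E_1,\qquad R=WX+E_2,\qquad K=LW+E_3,\qquad \|X\|,\|L\|\le\sqrt2. \tag{4}
$$

Each $\|E_j\|_q$ is at most $\|D^{1/2}\|_q$ for the corresponding matrix $D$ of Lemma 4.

In both cases $B_\Omega$ is a linear function of $T$. Replacing $T$ by $T_{(k)}$ gives a matrix $B'$ of rank at most $k$, and uniform sampling gives $\mathbb E\|B_\Omega-B'\|_F^2\le2\|T-T_{(k)}\|_F^2$. By the Eckart–Young theorem,

$$
\mathbb E\sum_i\min\{1,\sigma_i^2(B_\Omega)/b^2\}\le\min_{k\ge0}\{k+\|A-A_{(k)}\|_F^2/\delta^2\}\le r_{\rm e}(\delta).
$$

Lemma 4(a) therefore yields $\mathbb E\|E_j\|_q^q\le(2q\tau^2/m)^{q/2}r_{\rm e}(\delta)$ for $2\le q<\infty$.

Let $q_0=2\log(e\,r_{\rm e}(\delta))$. For $q\le q_0$ apply Jensen's inequality. For $q>q_0$, first use $\|\cdot\|_q\le\|\cdot\|_{q_0}$, and note that $r_{\rm e}(\delta)^{2/q_0}\le e$. In both cases,

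$$
p_1p_2\,\mathbb E\|E_j\|_q^2\le C\delta^2r_{\rm e}(\delta)^{2/q}\{q\wedge\log(e\,r_{\rm e}(\delta))\},\qquad j=1,2,3. \tag{5}
$$

*(Step 3)* We now analyze the regression on $\mathcal E$. Put $N=R̂-\hat WX$, where $R̂=\hat R$. By (4), $\|N-E_2\|\le(1+\sqrt2)\varepsilon$. Moreover,

$$
\hat R\hat R^\top\preceq2\hat WXX^\top\hat W^\top+2NN^\top\preceq4\hat W\hat W^\top+2NN^\top.
$$

Weyl's monotonicity theorem gives $\sigma_i(\hat D)\le2\sigma_i^2(N)$ for all $i$. Let $\hat E=\hat R-\hat W\hat X$. Lemma 3 with $\kappa=4$ shows that $\|\hat X\|\le2$ and

$$
\sigma_i(\hat E)\le\sqrt2\,\sigma_i(N)\le\sqrt2\,\sigma_i(E_2)+(2+\sqrt2)\varepsilon.
$$

Splitting the singular values, write $\hat E=E'+E''$ with $\|E'\|_q\le\sqrt2\|E_2\|_q$ and $\|E''\|\le(2+\sqrt2)\varepsilon$.

We have $\hat K\hat X-T=(\hat K-K)\hat X+K(\hat X-X)-E_1$. In the middle term substitute $K=L\hat W+L(W-\hat W)+E_3$, and use $\hat W(\hat X-X)=N-\hat E$. This gives $\hat K\hat X-T=G+H$, where

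$$
\begin{aligned}
G&=(\hat K-K)\hat X+L(W-\hat W)(\hat X-X)+L(N-E_2)-LE'',\\
H&=E_3(\hat X-X)+L(E_2-E')-E_1.
\end{aligned}
$$

The bounds above imply

$$
\|G\|\le16\varepsilon,\qquad \|H\|_q\le4(\|E_1\|_q+\|E_2\|_q+\|E_3\|_q). \tag{6}
$$

*(Step 4)* We turn to the threshold $t=\eta\lambda$. Put $\bar H=\sqrt{p_1p_2}\,H$. On $\mathcal E$, the matrix being thresholded is within $t$ of $A+\bar H$ in spectral norm. Weyl's inequalities give

$$
\sigma_i(\hat A-A)\le2t+\sigma_i(\bar H),\qquad \sigma_{2i-1}(\hat A)\le\sigma_i(A)+\sigma_i(\bar H).
$$

Since also $\sigma_{3i-2}(\hat A-A)\le\sigma_{2i-1}(\hat A)+\sigma_i(A)$, we obtain

$$
\sigma_{3i-2}(\hat A-A)\le2\{\sigma_i(A)\wedge t\}+\sigma_i(\bar H).
$$

For $q\ge2$, the sequence $(\sigma_i(A)\wedge\lambda)_i$ has $\ell_q$ norm at most $\lambda r_{\rm e}(\lambda)^{1/q}$. Hence, on $\mathcal E$,

$$
\|\hat A-A\|_q\le\sqrt3\,\{2\eta\lambda\,r_{\rm e}(\lambda)^{1/q}+\|\bar H\|_q\}.
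$$

The bounds $\|\hat K\|_F\le\tau$ and $\|\hat X\|\le2$ hold for all data. Thus we always have

$$
\|\hat A-A\|_q^2\le(\|\hat A\|_F+\|A\|_F)^2\le9\tau^2p_1p_2. \tag{7}
$$

The event $\mathcal E^c$ therefore contributes at most $C\lambda^2$ to the risk. Together with (6), this gives

$$
\mathbb E\|\hat A-A\|_q^2\le C\lambda^2r_{\rm e}(\lambda)^{2/q}+Cp_1p_2\sum_{j=1}^3\mathbb E\|E_j\|_q^2. \tag{8}
$$

Now (5) proves (i). Inequality (3) is the case $q=2$, because $\delta^2r_{\rm e}(\delta)\le\lambda^2r_{\rm e}(\lambda)\le k\lambda^2+\|A-A_{(k)}\|_F^2$ for every $k\ge1$.

*(Step 5)* For (ii), the case $\psi=1$ follows from (7). Otherwise $\theta_0m>1$, and $\|A\|_F^2\le\tau^2p_1p_2$ gives $r_{\rm e}(\lambda)\le r\wedge\theta_0m$ and $r_{\rm e}(\delta)\le r\wedge m$. The bound in (i) is then at most

$$
C\tau^2p_1p_2\{f(1/(\theta_0m))+\ell^{2/q}f(\ell/m)\}.
$$

Both arguments of $f$ are at most $\psi$, and $\ell^{2/q}\le3$ because $\ell\le q$. This proves (ii).

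For (iii), the identities $U=AV\Sigma^{-1}$ and $V=A^\top U\Sigma^{-1}$ give $\rho r\le\tau^2p_1p_2/\sigma_r^2(A)$. So the second hypothesis implies the first. In Step 2, the row space of $\binom TR$ lies in the range of $V$, and that of $K^\top$ lies in the range of $U$. Lemma 4(b) gives $p_1p_2\mathbb E\|E_j\|_q^2\le C\delta^2r^{2/q}$. Substituting this into (8) proves (iii).

*(Step 6)* Finally, we justify Remark 2. Condition on $(\Omega_1,\Omega_2)$, and let $\theta_*\ge\theta_0$ be the minimum of $\Theta$ on the cross. The first two blocks have at most $3(p_1+p_2)$ row, column and total sums, each with mean at least $\theta_0m$. By Chernoff's inequality, all of them lie between $1/2$ and $3/2$ times their means, except with probability

$$
6(p_1+p_2)e^{-\theta_0m/12}\le6e^{-\theta_0m/24}\le C/(\theta_0m).
$$

In that case $\theta_*/30\le\hat\theta/5\le\theta_*$. Step 1 also holds with $\theta_*$ in the definition of $\varepsilon$. The random threshold then satisfies $16\varepsilon\sqrt{p_1p_2}\le t\le C\lambda$, which is all that Step 4 uses. The exceptional event is handled by (7). $\square$

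### B.2 Proof of Theorem 2

After transposing if necessary, assume $m=m_1$.

*(Step 1)* We reduce (i) to counting unobserved signs. Choose $k\le r$ disjoint groups of $w$ rows each. Let $\xi_{gj}$, for $g\in[k]$ and $j\in[p_2]$, be independent uniform signs. Set $A_{ij}=\tau\xi_{gj}$ when row $i$ belongs to group $g$, and set the other rows to zero. Then $\operatorname{rank}(A)\le r$.

Call $(g,j)$ *hidden* if $j\notin\Omega_2$ and $M_{ij}=0$ for all $i$ in group $g$. Let $h_g$ count the hidden pairs of group $g$. Let $A'$ be obtained by reversing all hidden signs. This operation preserves the data and the conditional law of $\xi$ given $(\Omega_1,\Omega_2,M)$. The Bayes risk of any estimator is therefore at least $\frac14\mathbb E\|A-A'\|_q^2$.

Let $\Xi$ equal $\xi$ on hidden pairs and zero elsewhere. Then $A-A'$ has the singular values of $2\tau\sqrt w\,\Xi$. The diagonal of $\Xi\Xi^\top$ is $h=(h_g)$, and passing to the diagonal does not increase a Schatten norm. The minimax risk is thus at least

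$$
\tau^2w\,\mathbb E\|\Xi\Xi^\top\|_{q/2}\ge\tau^2w\,\mathbb E|h|_{q/2}. \tag{9}
$$

*(Step 2)* Let $d_0=1\vee\theta_0m$. Take $w=\lfloor p_1/(2d_0)\rfloor\ge p_1/(4d_0)$ and $k=r\wedge\lfloor d_0\rfloor$. Given $j\notin\Omega_2$, the pair $(g,j)$ fails to be hidden with probability at most $w\theta_0m/p_1\le1/2$. Hence $\mathbb Eh_g\ge p_2/4$. By Jensen's inequality, (9) is at least $c\tau^2p_1p_2f(1/d_0)$.

We have $f(\psi)\le f(1/d_0)+f(\ell/m)$. If $\ell<8$, then $f(\ell/m)\le8f(1/d_0)$, and (i) follows.

*(Step 3)* For $\ell\ge8$ we use a coupon-collector construction, in the spirit of Candès and Tao (2010). Put $\bar r=r\wedge m$, so that $\bar r\ge e^{\ell-1}\ge\ell$. Take

$$
w=\lfloor\ell p_1/(16m)\rfloor\ge1,\qquad k=\lfloor\bar r/\ell\rfloor\ge1.
$$

Then $kw\le p_1/16$. Let $S$ count the groups disjoint from $\Omega_1$. Each of these has $h_g\ge p_2/2$. A given group is disjoint from $\Omega_1$ with probability

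$$
\pi=\prod_{i=0}^{w-1}\Big(1-\frac m{p_1-i}\Big)\ge\exp\Big(-\frac{32wm}{15p_1}\Big)\ge e^{-\ell/4},
$$

where we used $1-x\ge e^{-2x}$ on $[0,8/15]$. By the same product formula, two given groups are both missed with probability at most $\pi^2$. Consequently

$$
\mathbb ES\ge\frac{\bar re^{-\ell/4}}{2\ell}\ge1,\qquad \mathbb ES^2\le\mathbb ES+(\mathbb ES)^2.
$$

The Paley–Zygmund inequality gives $\mathbb P(S\ge\mathbb ES/2)\ge1/8$. Since $\ell\le q$, we have $(4\ell e^{\ell/4})^{2/q}\le C$. Thus (9) is at least

$$
c\tau^2wp_2\,\bar r^{2/q}\ge c'\tau^2p_1p_2f(\ell/m).
$$

Together with Step 2, this proves (i).

*(Step 4)* For (ii), take $r$ groups of $w=\lfloor p_1/r\rfloor$ rows, and set the other rows to zero. Let $p'$ be the power of two in $(p_2/4,p_2/2]$, so that $p'\ge r$. Put $\zeta^2=r/(4\theta_0m)\le1/8$.

On the first $p'$ columns, every row of group $g$ equals $\tau$ times the $g$th row of a Hadamard matrix of order $p'$. For $j>p'$ its entries are $\tau\zeta\xi_{gj}$. For every choice of signs, $A$ has rank $r$ and $\sigma_r^2(A)\ge\tau^2wp'\ge\tau^2p_1p_2/(8r)$.

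Condition on $\Omega_2$, and fix $g$ and $j>p'$ with $j\notin\Omega_2$. The expected number of observed entries that depend on $\xi_{gj}$ is at most $\theta_0m/r$. The Kullback–Leibler divergence between the laws of the data for the two values of this sign is therefore at most

$$
\frac{\theta_0m}r\,\zeta\log\frac{1+\zeta}{1-\zeta}\le\frac{3\theta_0m\zeta^2}r=\frac34.
$$

By Pinsker's inequality and Le Cam's two-point bound, every estimator of $\tau\zeta\xi_{gj}$ has Bayes squared error at least $c\tau^2\zeta^2$. The expected number of such columns $j$ is at least $p_2/4$.

Let $\Pi$ be the orthogonal projection onto the span of the group indicators. Applying the last bound to the group averages of $\check A$ gives

$$
\mathbb E\|\Pi(\check A-A)\|_F^2\ge c\,wrp_2\tau^2\zeta^2\ge c'r\lambda^2.
$$

Since $\Pi$ has rank $r$, we have $\|\check A-A\|_q^2\ge r^{2/q-1}\|\Pi(\check A-A)\|_F^2$. This proves (ii). $\square$

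## C Technical Lemmas

A very sparse noise matrix can have a large spectral norm. The first lemma shows that it is still small on flat vectors.

**Lemma 1.** *Let $N\in\mathbb R^{n_1\times n_2}$ have independent centered entries with $\mathbb E|N_{ij}|^k\le k!(2\tau)^k\theta^{1-k}$ for all integers $k\ge2$. Put $n=n_1+n_2$. With probability at least $1-C/n$,*

$$
|u^\top Nv|\le C\tau\sqrt{n/\theta}\quad\text{whenever } |u|_2,|v|_2\le1\text{ and }|u|_\infty,|v|_\infty\le\sqrt\theta.
$$

**Proof of Lemma 1.** Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives, for fixed $Z$ and $t>0$,

$$
\mathbb P\big(|\langle Z,N\rangle|>4\tau\|Z\|_F\sqrt{t/\theta}+2\tau\|Z\|_{\max}\,t/\theta\big)\le2e^{-t}. \tag{10}
$$

For integers $a\ge-1$, let $u^a$ and $v^a$ be obtained by rounding each coordinate toward zero to a multiple of $2^{-a}$. Then $u^{-1}$ and $v^{-1}$ vanish, and $uv^\top=\sum_{a\ge0}Z_a$ with

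$$
Z_a=(u^a-u^{a-1})(v^a)^\top+u^{a-1}(v^a-v^{a-1})^\top.
$$

The $i$th coordinate of $u^a-u^{a-1}$ has modulus at most $2^{-a}\wedge|u_i|$, and likewise for $v$. With $x=x_a=4^a/n$, this gives

$$
\|Z_a\|_F\le2(1\wedge x^{-1/2}),\qquad \|Z_a\|_{\max}\le2\sqrt{\theta/(nx)}.
$$

The matrix $Z_a$ is determined by the vector $2^a(u^a,v^a)\in\mathbb Z^n$. The $\ell_1$ norm of this integer vector is at most its squared Euclidean norm, which is at most $2nx$. So $Z_a$ takes at most $\binom{2n+2nx}{2n}$ values. Moreover,

$$
\log\binom{2n+2nx}{2n}\le2n\{\log(1+x)+x\log(1+1/x)\}\le C_1ng(x),\qquad g(x):=x^{3/4}\wedge x^{1/4}.
$$

Apply (10) with $t=(C_1+1)ng(x)$ and take a union bound. Except with probability $2e^{-ng(x)}$, all possible $Z_a$ satisfy

$$
|\langle Z_a,N\rangle|\le C\tau\sqrt{n/\theta}\,\big\{(1\wedge x^{-1/2})\sqrt{g(x)}+x^{-1/2}g(x)\big\}\le2C\tau\sqrt{n/\theta}\,(x^{1/4}\wedge x^{-1/4}).
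$$

These bounds sum over $a$ to at most $C'\tau\sqrt{n/\theta}$. Since $ng(x_a)\ge2^{a/2}n^{1/4}$, the failure probabilities sum to at most $C/n$. $\square$

The next lemma analyzes Steps 1 and 2 on a single block. Its use of Grothendieck's inequality for sparse data follows Guédon and Vershynin (2016).

**Lemma 2.** *Let $A,Y,M$ be $n_1\times n_2$ matrices satisfying Condition 1. Suppose the $M_{ij}$ are independent $\mathrm{Bernoulli}(\Theta_{ij})$ variables, where $\Theta$ has rank one and all $\Theta_{ij}\ge\theta>0$. Put $n=n_1+n_2$ and $d=\theta n_1n_2/n$. With probability at least $1-C/d$, the matrix $\hat B$ from Step 2 satisfies*

$$
\|\hat B-A\|\le Cs_0,\qquad s_0:=\tau\sqrt{n/\theta}=\tau\sqrt{n_1n_2/d}.
$$

**Proof of Lemma 2.** We may assume $d\ge1$. Note that $d\le\theta(n_1\wedge n_2)$. Let

$$
\mathcal F=\{(u,v):|u|_2,|v|_2\le1,\ |u|_\infty^2\le d/n_1,\ |v|_\infty^2\le d/n_2\}.
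$$

We first show that, with probability at least $1-C/d$,

$$
\sup_{(u,v)\in\mathcal F}u^\top(\tilde Y-A)v\le Cs_0. \tag{11}
$$

Put $\mu_i=\mathbb EM_{i\bullet}\ge d$, $\nu_j=\mathbb EM_{\bullet j}\ge d$ and $\gamma=M_{\bullet\bullet}/\mathbb EM_{\bullet\bullet}$. Since $\Theta$ has rank one, $\Theta_{ij}=\mu_i\nu_j/\mathbb EM_{\bullet\bullet}$.

Call row $i$ *deficient* if $M_{i\bullet}<\mu_i/2$. Set $a_i=0$ for deficient rows and $a_i=\mu_i/M_{i\bullet}$ otherwise. Define deficient columns and $b_j$ in the same way. Then $0\le a_i,b_j\le2$. Let $D_a,D_b$ be the corresponding diagonal matrices, and let $Y^0_{ij}=M_{ij}Y_{ij}/\Theta_{ij}$. We have

$$
\tilde Y-A=\gamma D_a(Y^0-A)D_b+(\gamma D_aAD_b-A)+\gamma J.
$$

Here $J_{ij}=Y^0_{ij}\mu_i\nu_j/(M_{i\bullet}M_{\bullet j})$ if $M_{ij}=1$ and row $i$ or column $j$ is deficient, and $J_{ij}=0$ otherwise.

Since $\operatorname{Var}(\gamma)\le1/(nd)$, we have $|\gamma-1|\le d^{-1/2}\le1$ except with probability $1/n\le 1/d$. We now bound the three terms.

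1. The entries of $Y^0-A$ satisfy the hypothesis of Lemma 1, because $\mathbb E|Y^0_{ij}|^k\le k!\tau^k\theta^{1-k}$. Apply that lemma to the vectors $D_au/2$ and $D_bv/2$. The first term contributes at most $Cs_0$ to (11), except with probability $C/n$.

2. Let $z_i=(M_{i\bullet}/\mu_i-1)^2$. For every row, deficient or not, $(a_i-1)^2\le4z_i$. The $z_i$ are independent, with $\mathbb Ez_i\le1/d$ and $\mathbb Ez_i^2\le(\mu_i+3\mu_i^2)/\mu_i^4\le4/d^2$. By Chebyshev's inequality, $\sum_iz_i\le2n_1/d$ except with probability $4/n_1\le4/d$. The same argument applies to the columns. Finally,
$$
|\gamma a_ib_j-1|\le4|\gamma-1|+2|a_i-1|+|b_j-1|.
$$
So the second term has Frobenius norm at most $C\tau\sqrt{n_1n_2/d}=Cs_0$.

3. Given $M_{ij}=1$, the sums $M_{i\bullet}$ and $M_{\bullet j}$ are independent and at least one. This conditioning only increases them stochastically, so Chernoff's inequality shows that row $i$ is deficient with conditional probability at most $e^{-\mu_i/8}$. Therefore
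$$
\mathbb E\Big[\frac{\mu_i}{M_{i\bullet}}\mathbf 1\{i\text{ deficient}\}\,\Big|\,M_{ij}=1\Big]\le\mu_ie^{-\mu_i/8},\qquad \mathbb E\Big[\frac{\mu_i}{M_{i\bullet}}\,\Big|\,M_{ij}=1\Big]\le2+\frac8e<5.
$$
The same bounds hold for column $j$. Hence $\mathbb E|J_{ij}|\le10\tau\sup_{x\ge d}xe^{-x/8}\le C\tau d^{-5/2}$. By Markov's inequality, $\sum_{ij}|J_{ij}|\le\tau n_1n_2d^{-3/2}$ except with probability $C/d$. On $\mathcal F$ we have $|u_iv_j|\le d/\sqrt{n_1n_2}$, and so $|u^\top Jv|\le s_0$.

This proves (11), and we work on that event from now on.

Grothendieck's inequality states that, for real $c_{ij}$ and unit vectors $x_i,y_j$,

$$
\sum_{ij}c_{ij}\langle x_i,y_j\rangle\le2\max_{\epsilon_i,\epsilon_j'\in\{\pm1\}}\sum_{ij}c_{ij}\epsilon_i\epsilon_j'.
$$

Let $s\ge2s_0$, and let $(U,V)$ be feasible in the definition of $\Phi_s$. For all signs, the vectors $(\epsilon_i|U_i|_2)_i$ and $(\epsilon'_j|V_j|_2)_j$ form a pair in $\mathcal F$. Take $c_{ij}=(\tilde Y-A)_{ij}|U_i|_2|V_j|_2$. Then (11) gives $\Phi_s(\tilde Y-A)\le C_2s_0$ for an absolute constant $C_2\ge2$.

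Since $s_0\ge\tau$, the grid in Step 2 has a point $s'\in[C_2s_0,2C_2s_0)$. The matrix $A$ satisfies (2) at $s'$, so the search stops at some $\hat s\le s'$. Consequently

$$
\Phi_{s'}(\hat B-A)\le\Phi_{\hat s}(\tilde Y-\hat B)+\Phi_{s'}(\tilde Y-A)\le2s'.
$$

Let $\sigma=\|\hat B-A\|$, with leading singular vectors $u$ and $v$, and suppose $\sigma\ge s'$. From $u=(\hat B-A)v/\sigma$ and $\|\hat B-A\|_{\max}\le2\tau$ we get $|u|_\infty\le2\tau\sqrt{n_2}/s'$. Similarly $|v|_\infty\le2\tau\sqrt{n_1}/s'$. So $(u,v)$, padded with zero columns, is feasible for $\Phi_{s'}$, and $\sigma\le2s'$. In all cases $\sigma\le4C_2s_0$. $\square$

The following is an explicit form of the factorization lemma of Douglas (1966).

**Lemma 3.** *Let $B$ and $B'$ have the same number of rows, and let $\kappa>0$. Put*

$$
D=(BB^\top-\kappa B'B'^\top)_+,\qquad X=\kappa B'^\top(\kappa B'B'^\top+D)^\dagger B.
$$

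*Then $\|X\|\le\sqrt\kappa$ and $\sigma_i(B-B'X)\le\sigma_i(D^{1/2})$ for all $i$.*

**Proof of Lemma 3.** Let $F=[\sqrt\kappa B',\ D^{1/2}]$. Then $BB^\top\preceq FF^\top$, so the range of $B$ lies in that of $F$. Thus $Q=F^\dagger B$ satisfies $FQ=B$ and $QQ^\top\preceq F^\dagger F\preceq I$. Since $F^\dagger=F^\top(FF^\top)^\dagger$, the upper block of $Q$ is $X/\sqrt\kappa$. Its lower block $Q_2$ satisfies $B-B'X=D^{1/2}Q_2$ and $\|Q_2\|\le1$. $\square$

The last lemma measures the part of a matrix that a column sample fails to represent. As in Minsker (2017), the ambient dimension is removed by subtracting the identity from a matrix exponential.

**Lemma 4.** *Let $B$ have $n$ columns, each of squared norm at most $b^2k/n$. Let $\Omega\subseteq[n]$ be a uniformly random subset of size $k$. Put*

$$
B_\Omega=\sqrt{n/k}\,B_{[:,\Omega]},\qquad D=(BB^\top-2B_\Omega B_\Omega^\top)_+.
$$

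*(a) For $2\le q<\infty$,*

$$
\mathbb E\|D^{1/2}\|_q^q\le(qb^2)^{q/2}\,\mathbb E\sum_i\min\{1,\sigma_i^2(B_\Omega)/b^2\}.
$$

*(b) Suppose the row space of $B$ lies in the range of $V\in\mathbb R^{n\times r}$, where $V^\top V=I$ and $n\max_j|V_j|_2^2\le k/(16\log(er))$. Then $\mathbb E\|D^{1/2}\|_q^2\le8b^2r^{2/q}$ for $2\le q\le\infty$.*

**Proof of Lemma 4.** Let $x_j=\sqrt{n/k}\,Be_j/b$, so that $|x_j|_2\le1$. Put

$$
\Gamma=\frac1n\sum_{j=1}^nx_jx_j^\top=\frac{BB^\top}{kb^2},\qquad Z=\frac k2\Gamma-\sum_{j\in\Omega}x_jx_j^\top.
$$

Then $D=2b^2Z_+$. We use two known facts.

- The expected trace exponential of a sum of symmetric matrices sampled without replacement is at most its value under sampling with replacement (Gross and Nesme, 2010).
- Independent symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_iX_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{X_i})$ (Tropp, 2012, Lemma 3.4).

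For $|x|_2\le1$ we have $e^{-xx^\top}\preceq I-(1-e^{-1})xx^\top$. So for uniform $j$, $\log\mathbb Ee^{-x_jx_j^\top}\preceq-(1-e^{-1})\Gamma$. Apply the two facts, treating $k\Gamma/2$ as a deterministic summand in the second. Since $1/2-1/e>1/8$,

$$
\mathbb E\operatorname{tr}e^Z\le\operatorname{tr}\exp\{-BB^\top/(8b^2)\}. \tag{12}
$$

In particular $\mathbb E\operatorname{tr}(e^Z-I)\le0$. Let $z_i$ be the eigenvalues of $Z$. Since $-Z\preceq B_\Omega B_\Omega^\top/b^2$, Weyl's monotonicity theorem gives

$$
\mathbb E\sum_{z_i>0}(e^{z_i}-1)\le\mathbb E\sum_{z_i<0}(1-e^{z_i})\le\mathbb E\sum_i\min\{1,\sigma_i^2(B_\Omega)/b^2\}.
$$

For $z\ge0$ and $q\ge2$, we have $e^z-1\ge(1+2z/q)^{q/2}-1\ge(2z/q)^{q/2}$. This proves (a).

For (b), apply (12) to $V^\top$, with $1/(16\log(er))$ in place of $b^2$. By Markov's inequality,

$$
I\preceq2(V^\top)_\Omega(V^\top)_\Omega^\top
$$

except with probability $r(er)^{-2}\le1/(er)$. Since $B=(BV)V^\top$, this relation forces $D=0$.

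Next apply (a) with $q_1=4\log(er)\ge4$. As $\operatorname{rank}(B_\Omega)\le r$,

$$
(\mathbb E\|D\|^2)^{1/2}\le\big(\mathbb E\|D^{1/2}\|_{q_1}^{q_1}\big)^{2/q_1}\le q_1b^2r^{2/q_1}\le8b^2\log(er).
$$

The Cauchy–Schwarz inequality now gives $\mathbb E\|D\|\le8b^2\log(er)/\sqrt{er}\le8b^2$. Finally, $\operatorname{rank}(D)\le r$, so $\|D^{1/2}\|_q^2\le r^{2/q}\|D\|$. This proves (b). $\square$
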